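# The Price of Looking Real: A Sharp Uncertainty Bound under Marginal Perception

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling is known to at least double the inherent uncertainty of an inverse problem, as measured by entropy power. Perceptual quality in its usual sense asks much less: the outputs need only be distributed like natural signals. This paper determines the least uncertainty compatible with that marginal requirement, for priors of finite entropy and variance and observations carrying finite information. For a linear problem with Gaussian noise, the error entropy power of every estimator with perfect marginal perception is at least the inherent uncertainty times the geometric mean of $2/(1+\rho_i)$, where $\rho_i$ are the canonical correlations between signal and observation. The bound is attained if and only if the prior is Gaussian. Under arbitrary noise, $m$ linear measurements of a $d$-dimensional signal force a factor of at least $2^{1-m/d}$. We obtain the sharp bound at every perception level for a divergence that controls entropy loss, and an asymptotically sharp bound for Rényi divergence of order $1/2$ with log-concave priors and Gaussian noise.

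## 1 Introduction

Restoration models that produce realistic images also produce details that were never measured. A basic question is how much of this is forced by realism itself. Blau and Michaeli [4] define perceptual quality by the divergence between the marginal laws of the signal $X$ and its estimate $\hat X$, and show that it conflicts with distortion. Freirich et al. [12] characterize this conflict for mean squared error (MSE) and Wasserstein distance.

Cohen, Rivlin and Freedman [9] proposed measuring hallucination by error entropy. They show that perfect perception at least doubles the inherent uncertainty $N(X|Y)$ left by the observation $Y$; see also [8]. However, both of their criteria are conditioned on $Y$. Only the posterior sampler has perfect conditional perception, and all deterministic estimators have the same conditional uncertainty. The unconditional error entropy is raised in [8] and left for further study.

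Removing the conditioning makes $X$ and $\hat X$ dependent, so the entropy power inequality (EPI) no longer applies. Its dependent versions require a sign condition on the dependence or contain an implicit remainder [13, 15], or concern the coupling of largest entropy [2]. Zou et al. [19] prove a Gaussian extremal inequality for information-constrained optimal transport, with applications to compression. The closest tool is the entropic form of the sharp Young inequality [3, 5, 6, 10]. Applied in $\mathbb R^d$, it sees only the total mutual information, and its gain disappears when even one direction is measured accurately enough.

In this paper, we establish the tradeoff with neither criterion conditioned on $Y$. The main contributions are: (i) A direction-by-direction lower bound on error entropy, in which each unmeasured dimension costs at least half a bit at perfect perception. (ii) The sharp bound for linear and Lipschitz problems with Gaussian noise, computable from the covariance of the prior, with a proof that only Gaussian priors attain it. (iii) Versions for Wasserstein, Kullback–Leibler and Rényi perception under additional hypotheses on the prior, and consequences for distortion and error regions. Table 1 lists the quantities used. Logarithms are natural.

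Table 1: Measures of uncertainty and perception ($X,\hat X\in\mathbb R^d$).

| Name | Definition |
|---|---|
| Entropy power | $N(X)\triangleq\frac1{2\pi e}e^{\frac2dh(X)}$ |
| Inherent uncertainty | $N(X\vert Y)\triangleq\frac1{2\pi e}e^{\frac2dh(X\vert Y)}$ |
| Kullback–Leibler (KL) | $D_{KL}\triangleq\int p_{\hat X}\log(p_{\hat X}/p_X)$ |
| Rényi, order $1/2$ | $D_{1/2}\triangleq-2\log\int\sqrt{p_Xp_{\hat X}}$ |
| Wasserstein | $D_W\triangleq W_2(p_X,p_{\hat X})$ |
| Entropy-controlling divergence | $D_*\triangleq\max\{D_{KL},\,h(X)-h(\hat X)\}$ |

## 2 The Uncertainty-Perception Tradeoff

**Problem Formulation** We estimate $X\in\mathbb R^d$ from an observation $Y$. The following assumptions hold throughout.

**Assumption 1** (Markov chain). *An estimator is any kernel $p_{\hat X|Y}$, deterministic or stochastic, so that $X\to Y\to\hat X$.*

**Assumption 2** (Regularity). *$X$ has finite differential entropy and finite covariance $\Sigma$, and $\mathbb E\|\hat X\|^2<\infty$.*

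**Assumption 3** (Finite information). *$I(X;Y)<\infty$, or equivalently $N(X|Y)>0$.*

For a divergence $D_v$ between the marginal laws, define the uncertainty-perception function

$$U_v(P)\triangleq\inf_{p_{\hat X|Y}}\big\{N(\hat X-X)\ :\ D_v(X,\hat X)\le P\big\}.\tag{1}$$

All divergences give the same value at $P=0$, which we denote by $U(0)$. Since $h(\hat X-X)\ge h(\hat X-X|Y,\hat X)=h(X|Y)$, we always have $U_v(P)\ge N(X|Y)$. For $P>0$ our main index is $D_*$, which penalizes both implausible outputs and loss of diversity. Theorem 3 will show that KL or Rényi divergence alone gives no comparable bound for all priors.

**The Uncertainty-Perception Plane** For correlations $\rho\in[0,1)^d$, define

$$\Pi(t;\rho)\triangleq\prod_{i=1}^d\Big(1+\frac{(t_i-\rho_i)^2}{1-\rho_i^2}\Big)^{1/d},\qquad
\eta(P;\rho)\triangleq\min\Big\{\Pi(t;\rho):\ t_i\in[\rho_i,1],\ \prod_it_i\ge e^{-P}\Big\}.$$

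The function $\eta$ is non-increasing in $P$, and

$$\eta(0;\rho)=\prod_{i=1}^d\Big(\frac2{1+\rho_i}\Big)^{1/d}\in(1,2].\tag{2}$$

Our first theorem places no structural condition on the degradation. We write $X_{<i}=(X_1,\dots,X_{i-1})$.

**Theorem 1.** *Fix any linear coordinate system, and let $r_i=\big(1-e^{-2I(X_i;Y|X_{<i})}\big)^{1/2}$. Then, for every $P\ge0$,*

$$U_*(P)\ \ge\ \eta(P;r)\cdot N(X|Y).$$

**Corollary 1.** *Suppose $X\to AX\to Y$, where $A$ has rank $m<d$ and the channel from $AX$ to $Y$ is arbitrary. Then*

$$U_*(P)\ \ge\ \big(1+e^{-2P/(d-m)}\big)^{1-m/d}\,N(X|Y).$$

*In particular, $U(0)\ge2^{1-m/d}N(X|Y)$. These factors are the best possible in terms of $m$, $d$ and $P$.*

For severely underdetermined problems, the bound is therefore close to the factor of two known for posterior sampling. This holds even though the estimator need not be consistent with the measurements.

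The numbers $r_i$ depend on the whole prior. Under Gaussian noise, they can be replaced by second-order statistics. Consider

$$Y=\mathcal M(X)+W,\qquad \|\mathcal M(x)-\mathcal M(x')\|\le\|A(x-x')\|\quad\text{for all }x,x',\tag{3}$$

where $W\sim\mathcal N(0,I)$ is independent of $X$. We call the problem *linear* if $\mathcal M(x)=Ax$. Let $s_1\ge\dots\ge s_d\ge0$ be the eigenvalues of $\Sigma^{1/2}A^TA\Sigma^{1/2}$, and set

$$\rho_i\triangleq\sqrt{s_i/(1+s_i)},\qquad\eta(P)\triangleq\eta(P;\rho).$$

In a linear problem, the $\rho_i$ are the canonical correlations of $X$ and $Y$, padded with zeros. The following is our main result.

**Theorem 2.** *For the model (3) and every $P\ge0$:*

1. *For every prior with covariance $\Sigma$,*
$$U_*(P)\ \ge\ \eta(P)\cdot N(X|Y).$$
2. *If the problem is linear and $X$ is Gaussian, an estimator attains this bound. It can be chosen deterministic when $A$ has rank $d$.*
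3. *If $\eta(P)>1$, in particular if $P=0$, and an estimator with $D_*\le P$ attains the bound, then $X$ is Gaussian.*

Thus $\eta$ is the exact boundary of the region of the uncertainty-perception plane that is impossible for all priors with a given covariance. Non-Gaussian structure can lower the inherent uncertainty, but it cannot lower the multiple of it that a realistic estimator incurs.

We next turn to the standard divergences. Call a linear problem *$\varepsilon$-concentrated*, where $d^{-1/4}\le\varepsilon<1$, if

$$\log p_X(X),\qquad\log p_{X|Y}(X|Y),\qquad\bar X^TB\bar X\quad(0\preceq B\preceq I)$$

all have standard deviation at most $\varepsilon^2d$. Here $\bar X=\Sigma^{-1/2}(X-\mathbb EX)$. For large $d$, every log-concave prior satisfies this with $\varepsilon=O((\log d/d)^{1/4})$, uniformly in $A$ (Appendix A).

**Theorem 3.** *The following hold.*

1. *Wasserstein: In any problem whose posteriors have finite average Fisher information $J=\mathbb E\|\nabla_x\log p_{X|Y}(X|Y)\|^2$,*
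$$U_W(P)\ge e^{-2P\sqrt J/d}\,U(0).$$
2. *KL: In a linear problem (3) with Gaussian prior,*
$$U_{KL}(P)=N(X|Y)\cdot\min\Big\{\Pi(t;\rho):\ t_i\in[\rho_i,1],\ \sum_i\Big(\frac{t_i^2-1}2-\log t_i\Big)\le P\Big\}.$$
3. *Rényi: In an $\varepsilon$-concentrated linear problem (3),*
$$U_{1/2}(P)\ge e^{-8\varepsilon}\,\eta(0)^{e^{-P}}N(X|Y).$$
*In a linear problem with Gaussian prior, $U_{1/2}(P)\le2^{2/d}\,\eta(0)^{e^{-P}}N(X|Y)$.*
4. *Need for a hypothesis on the prior: For all $P,\gamma>0$ and all sufficiently large $d$, there is a linear problem (3) of rank one with*
$$U_{1/2}(P)\le U_{KL}(P)\le(1+\gamma)N(X|Y),\qquad\text{although}\qquad U(0)\ge2^{1-1/d}N(X|Y).$$

The first part covers estimators whose output has no density, such as a deterministic network with a lower-dimensional input.

The third part also bears on the conditional formulation. For $A=0$ conditioning plays no role, and a Gaussian prior admits the factor $2^{e^{-P}+2/d}$. The lower bound stated in [9, Theorem 2] has a factor tending to $2$ as $d\to\infty$, so it cannot hold for fixed $P>0$ and large $d$. Its case $P=0$ is unaffected.

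**The Distortion-Perception Tradeoff** The maximum entropy principle gives $\frac1d\mathbb E\|\hat X-X\|^2\ge N(\hat X-X)$. Hence, as in [9], each lower bound above is also a bound on distortion, now for the perception criterion of [4].

**Corollary 2.** *In the model (3), every estimator with $p_{\hat X}=p_X$ satisfies $\frac1d\mathbb E\|\hat X-X\|^2\ge\eta(0)N(X|Y)$.*

Entropy and MSE are averages, and could be dominated by rare failures. For concentrated problems, the excess uncertainty is present in typical reconstructions.

**Theorem 4.** *Consider an $\varepsilon$-concentrated linear problem (3) and an estimator with $p_{\hat X}=p_X$. If a fixed Borel set $\mathcal B$ satisfies $\mathbb P(\hat X-X\in\mathcal B)=\alpha>0$, then*

$$\mathrm{Vol}(\mathcal B)^{2/d}\ \ge\ e^{-10\varepsilon/\alpha}\,\eta(0)\cdot2\pi e\,N(X|Y).$$

*In contrast, there are sets $\mathcal C(y)$ with $\mathbb P(X\in\mathcal C(Y))\ge1-\varepsilon^2$ and $\mathrm{Vol}(\mathcal C(y))^{2/d}\le e^{2\varepsilon}\cdot2\pi e\,N(X|Y)$.*

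For log-concave priors, an error region of fixed shape around a realistic reconstruction is thus at least $\eta(0)^{d/2}e^{-o(d)}$ times larger than a Bayesian credible region, even at 1% coverage.

## 3 Numeric Evaluation

Table 2 evaluates (2) and Corollary 1 for common tasks. The entries come from the formulas and involve no simulation.

Table 2: Guaranteed values of $U(0)/N(X|Y)$, rounded down.

| Task | Conditions | Factor |
|---|---|---|
| Denoising at SNR $10$ dB | white prior, white Gaussian noise | 1.02 |
| Denoising at SNR $0$ dB | white prior, white Gaussian noise | 1.17 |
| Denoising at SNR $-10$ dB | white prior, white Gaussian noise | 1.53 |
| Inpainting half of the pixels | Assumptions 1–3 only | 1.41 |
| $2\times$ super-resolution | Assumptions 1–3 only | 1.68 |
| $4\times$ super-resolution | Assumptions 1–3 only | 1.91 |

For comparison, Young's inequality in $\mathbb R^d$ gives the factor $2/\big(1+\sqrt{1-e^{-2I(X;Y)/d}}\big)$. In $4\times$ super-resolution with eight bits of information per observed value, this is $1.17$, and it tends to $1$ as the measurements become exact. The factor $1.91$ holds at every finite precision.

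## 4 Conclusion

Matching the marginal law of the signal already forces the error entropy power above the inherent uncertainty. For linear problems with Gaussian noise, the smallest ratio is determined by the canonical correlations and is attained only by Gaussian priors. The results have two limitations. They require a prior with a density and a positive inherent uncertainty. Also, the baseline $N(X|Y)$ is attained by the posterior mean in linear Gaussian problems, but for other priors even an unconstrained estimator may not attain it.

## A Information-Theory Preliminaries

This appendix collects known results in the forms we need.

Call $(\rho,t)$ *admissible* if $0\le\rho<1$, $\rho\le t\le1$ and $t>0$. For such a pair, set

$$v=1+t^2-2\rho t,\qquad C=-\tfrac12\log(1-\rho^2),\qquad\lambda=\frac{t(t-\rho)}v\in[0,\tfrac12],\qquad w=\frac{(t-\rho)(1-\rho t)}{\rho v},$$

with the convention $w=0$ if $\rho=0$. Note that $v/(1-\rho^2)=1+(t-\rho)^2/(1-\rho^2)$. For $\rho>0$ we have $1-\lambda=(1-\rho t)/v$ and $1+w=t(1-\rho^2)/(\rho v)$, so

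$$w(1+w)=\lambda(1-\lambda)\,\frac{1-\rho^2}{\rho^2}.\tag{4}$$

**Lemma 1** (Entropic Young inequality [6, 10]). *Let $(\rho,t)$ be admissible, and let $S,T$ be real random variables with finite variances and finite joint entropy. If $\rho=0$, assume that they are independent. Then*

$$h(T-S)\ge h(S|T)+\tfrac12\log\frac v{1-\rho^2}+\lambda\big(h(T)-h(S)-\log t\big)-w\big(I(S;T)-C\big).\tag{5}$$

*If $t>\rho$, equality implies that $(S,T)$ is Gaussian, with covariance a positive multiple of $\Gamma=\begin{pmatrix}1&\rho t\\\rho t&t^2\end{pmatrix}$.*

*Proof.* If $t=\rho$, then (5) reads $h(T-S)\ge h(S|T)$.

If $\rho=0$, it is the EPI in the form $h(\sqrt{1-\lambda}\,S'+\sqrt\lambda\,T')\ge(1-\lambda)h(S')+\lambda h(T')$, applied to $S'=-S$ and $T'=T/t$. Equality there holds only for Gaussians of equal variance [7].

Let $0<\rho<t$. The sharp Young inequality with its equality cases [3, 5] states the following. If $\theta_1,\theta_2,\theta_3\in(0,1)$ sum to $2$, the maximum $K$ of

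$$\iint f_1(x)^{\theta_1}f_2(y)^{\theta_2}f_3(y-x)^{\theta_3}\,dx\,dy$$

over probability densities is attained exactly when the $f_j$ are Gaussian, with variances proportional to $\theta_j(1-\theta_j)$ and means satisfying $m_3=m_2-m_1$. Take

$$\theta_1=\frac{w+\lambda}{1+w}=\frac{t-\rho}{t(1-\rho^2)},\qquad\theta_2=\frac{w+1-\lambda}{1+w}=\frac{1-\rho t}{1-\rho^2},\qquad\theta_3=\frac1{1+w}=\frac{\rho v}{t(1-\rho^2)},$$

and let $f_1,f_2,f_3$ be the densities of $S$, $T$ and $T-S$. The KL divergence from the law of $(S,T)$ to the normalized integrand is nonnegative, which gives

$$h(S,T)-\theta_1h(S)-\theta_2h(T)-\theta_3h(T-S)\le\log K.\tag{6}$$

The numbers $\theta_j(1-\theta_j)$ are in the ratio $1:t^2:v$. Moreover, $\theta_1x^2+\theta_2y^2/t^2+\theta_3(y-x)^2/v$ is the quadratic form of $\Gamma^{-1}$. Hence equality in (6) holds exactly for Gaussian pairs with covariance proportional to $\Gamma$. Multiplying (6) by $1+w$ and rearranging gives (5) up to an additive constant. That constant is zero, because both are equalities for $\mathcal N(0,\Gamma)$. ∎

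**Lemma 2** (Information–MMSE formula [17]). *Let $\Xi$ have finite second moment, let $H_u$ be a smooth path of matrices, and let $O_u=H_u\Xi+Z$ with $Z\sim\mathcal N(0,I)$ independent of $\Xi$. Writing $R_u=\Xi-\mathbb E[\Xi|O_u]$,*

$$\frac d{du}I(\Xi;O_u)=\mathbb E\langle H_uR_u,H_u'R_u\rangle.$$

The next lemma is the Shannon case of the entropic Kneser–Poulsen theorem [1].

**Lemma 3.** *Suppose $\|g(x)-g(x')\|\le\|f(x)-f(x')\|$ on the support of $X$, and $\mathbb E\|f(X)\|^2<\infty$. Then $I(X;g(X)+Z)\le I(X;f(X)+Z')$ for standard Gaussian noises $Z,Z'$.*

*Proof.* Let $O_u=(\sqrt u f(X)+Z',\sqrt{1-u}\,g(X)+Z)$ with independent noises, and let $X'$ be a conditionally independent copy of $X$ given $O_u$. The function $I(X;O_u)$ is continuous on $[0,1]$. By Lemma 2, its derivative on $(0,1)$ is

$$\tfrac14\mathbb E\big[\|f(X)-f(X')\|^2-\|g(X)-g(X')\|^2\big]\ge0.\qquad∎$$

**Canonical coordinates.** Applying one invertible affine map to both $X$ and $\hat X$ changes none of $N(\hat X-X)/N(X|Y)$, $D_*$, $D_{KL}$ and $D_{1/2}$. In the model (3) we may therefore assume

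$$\mathbb EX=0,\qquad\Sigma=I,\qquad\|Ax\|^2=\sum_is_ix_i^2.$$

In a linear problem, we may also center and rotate $Y$, and add or delete coordinates of pure noise. This changes neither the posterior nor the attainable laws of $(X,\hat X)$. We may then assume

$$Y_i=\sqrt{s_i}X_i+W_i,\qquad i=1,\dots,d.\tag{7}$$

**Log-concave priors are concentrated.** A log-concave vector $X$ in $\mathbb R^d$ satisfies $\mathrm{Var}\log p_X(X)\le d$ [11]. In (7), the vectors $X$, $W$ and $Y$ are all log-concave, so

$$\log p_{X|Y}(X|Y)=\log p_X(X)+\log p_W(W)-\log p_Y(Y)$$

has variance at most $9d$. An isotropic log-concave law has Poincaré constant $O(\log d)$ [14]. This gives $\mathrm{Var}(\bar X^TB\bar X)=O(d\log d)$ for $0\preceq B\preceq I$. Hence $\varepsilon^4=O(\log d/d)$ suffices.

## B Proof of Theorem 1

Write

$$\mathcal E=\hat X-X,\qquad I_i=I(X_i;Y|X_{<i}),\qquad\delta_i=h(\hat X_i|\hat X_{<i})-h(X_i|X_{<i}).$$

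The following inequality underlies all four theorems. It allows different Young exponents in different coordinates. An estimator may use information about one coordinate to generate another, and the proof shows that this can only add a nonnegative term to the bound.

**Proposition 1.** *Suppose $h(\hat X)$ is finite. Let $(\rho_i,t_i)$ be any admissible pairs such that $I_i=0$ whenever $\rho_i=0$. Then*

$$h(\mathcal E)-h(X|Y)\ \ge\ \frac d2\log\Pi(t;\rho)+\sum_i\lambda_i(\delta_i-\log t_i)-\sum_iw_i(I_i-C_i).\tag{8}$$

*If $t_i>\rho_i$ for all $i$ and equality holds, then $(X,\hat X)$ is jointly Gaussian.*

*Proof.* Since $I(X;\hat X)\le I(X;Y)<\infty$, the entropy $h(X,\hat X)$ is finite. Together with the finite second moments, this makes every conditional entropy below finite. Let $F_i=(X_{<i},\hat X_{<i})$, and define

$$a_i=I(X_i;\hat X_{<i}|X_{<i}),\qquad b_i=I(\hat X_i;X_{<i}|\hat X_{<i}),\qquad\mu_i=I(X_i;\hat X_i|F_i).$$

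Then

$$h(X_i|F_i)=h(X_i|X_{<i})-a_i,\qquad h(\hat X_i|F_i)=h(\hat X_i|\hat X_{<i})-b_i.$$

Summing $h(X_i,\hat X_i|F_i)=h(X_i|F_i)+h(\hat X_i|F_i)-\mu_i$ over $i$ gives the conservation law $I(X;\hat X)=\sum_i(a_i+b_i+\mu_i)$ of [16]. Consequently,

$$\sum_ih(X_i|\hat X_i,F_i)=h(X)-\sum_i(a_i+\mu_i)=h(X|\hat X)+\sum_ib_i.\tag{9}$$

The chain $X_i\to Y\to\hat X$ remains Markov given $X_{<i}$. The chain rule and data processing therefore give

$$\mu_i\le I(X_i;\hat X|X_{<i})\le I_i.\tag{10}$$

In particular, $X_i$ and $\hat X_i$ are independent given $F_i$ when $\rho_i=0$.

Since $\mathcal E_{<i}$ is a function of $F_i$,

$$h(\mathcal E)=\sum_ih(\mathcal E_i|\mathcal E_{<i})\ge\sum_ih(\mathcal E_i|F_i).\tag{11}$$

Apply Lemma 1 to the conditional law of $(X_i,\hat X_i)$ given $F_i$, average, and sum over $i$. Using (9), we obtain

$$h(\mathcal E)\ge h(X|\hat X)+\frac d2\log\Pi(t;\rho)+\sum_i\lambda_i(\delta_i-\log t_i)-\sum_iw_i(\mu_i-C_i)+\sum_i\big(\lambda_ia_i+(1-\lambda_i)b_i\big).$$

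The last sum is nonnegative and $h(X|\hat X)\ge h(X|Y)$. With (10), this proves (8).

Now suppose equality holds and $t_i>\rho_i$ for all $i$. Then $0<\lambda_i<1$, so $a_i=b_i=0$. Also, (11) is an equality, and so is almost every conditional application of Lemma 1. We show by induction that $F_{i+1}$ is a nondegenerate Gaussian vector. For $i=1$ this is the equality case of Lemma 1.

Assume the claim for $F_i$. Given $F_i$, the pair $(X_i,\hat X_i)$ is Gaussian with covariance $\sigma^2(F_i)\Gamma_i$. Because $a_i=0$, the conditional law of $X_i$ depends only on $X_{<i}$. Because $b_i=0$, that of $\hat X_i$ depends only on $\hat X_{<i}$. Thus $\sigma^2$ is almost surely a function of $X_{<i}$, and also a function of $\hat X_{<i}$. As $F_i$ has an everywhere positive density, Fubini's theorem shows that $\sigma^2$ is constant.

The conditional means have the form $g(X_{<i})$ and $\hat g(\hat X_{<i})$, with $g$ and $\hat g$ locally integrable. Equality in (11) says that $\mathcal E_i$ is independent of $F_i$ given $\mathcal E_{<i}$. Hence $\hat g(y)-g(x)$ is almost everywhere a function of $y-x$. Applying $\partial_{x_j}+\partial_{y_j}$ in the sense of distributions gives $\partial_j\hat g(y)=\partial_jg(x)$, so both sides are constant. Therefore $g$ and $\hat g$ are affine, and $F_{i+1}$ is a nondegenerate Gaussian vector. ∎

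**Choice of the parameters.** Fix $\rho\in[0,1)^d$. If $e^{-P}\le\prod_i\rho_i$, then $\eta(P;\rho)=1$ and the lower bounds in Theorems 1 and 2 are immediate. Otherwise, for $\lambda\in(0,\frac12]$ let $t_i(\lambda)$ be the positive root of

$$(1-\lambda)t^2-(1-2\lambda)\rho_it-\lambda=0.$$

This equation says precisely that $\lambda_i=\lambda$. Its left side is negative at $t=\rho_i$ and nonnegative at $t=1$, so $t_i(\lambda)\in(\rho_i,1]$. The root is continuous in $\lambda$, tends to $\rho_i$ as $\lambda\to0$, and equals $1$ at $\lambda=\frac12$. We can therefore choose $\lambda$ with $\prod_it_i(\lambda)=e^{-P}$.

If $D_*\le P$, then $h(\hat X)$ is finite and $\sum_i(\delta_i-\log t_i)=h(\hat X)-h(X)+P\ge0$. Provided $I_i=0$ whenever $\rho_i=0$, Proposition 1 yields

$$h(\mathcal E)-h(X|Y)\ge\frac d2\log\eta(P;\rho)-\sum_iw_i(I_i-C_i).\tag{12}$$

Taking $\rho=r$ makes $C_i=I_i$ for all $i$, and proves Theorem 1. ∎

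**Proof of Corollary 1.** Choose coordinates in which $X_1,\dots,X_m$ determine $AX$. Then $r_i=0$ for $i>m$. Any feasible $t$ has $\prod_{i>m}t_i\ge e^{-P}$. By convexity of $x\mapsto\log(1+e^{2x})$,

$$\Pi(t;r)^d\ge\prod_{i>m}(1+t_i^2)\ge\big(1+e^{-2P/(d-m)}\big)^{d-m}.$$

For sharpness, use the Gaussian construction of Appendix C with $t_i=1$ for $i\le m$ and $t_i=e^{-P/(d-m)}$ for $i>m$, and let $s_1,\dots,s_m\to\infty$. ∎

## C Proof of Theorem 2

We work in canonical coordinates and let $m$ be the rank of $A$. Then $C_i=\frac12\log(1+s_i)$.

**Lower bound.** For a non-Gaussian prior, an individual $I_i$ may exceed $C_i$. The tail sums, however, are dominated. Fix $0\le k<d$ and condition on $X_{\le k}$. Apply Lemma 3 with $g=\mathcal M$ and $f(x)=(\sqrt{s_i}x_i)_{i>k}$, and then the maximum entropy principle:

$$\sum_{i>k}I_i=I(X_{>k};Y|X_{\le k})\le h\big(f(X)+Z'\,\big|\,X_{\le k}\big)-h(Z')\le\sum_{i>k}C_i.\tag{13}$$

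In particular, $I_i=C_i=0$ for $i>m$, so (12) applies.

Since all $\lambda_i$ equal $\lambda$, identity (4) gives $w_i(1+w_i)=\lambda(1-\lambda)/s_i$ for $i\le m$. Hence $0\le w_1\le\dots\le w_m$. Setting $w_0=0$, summation by parts and (13) give

$$\sum_iw_i(I_i-C_i)=\sum_{k=0}^{m-1}(w_{k+1}-w_k)\sum_{i>k}(I_i-C_i)\le0.\tag{14}$$

Substituting in (12) proves the first claim.

**Attainment.** Let $X$ be Gaussian and the problem linear. Set $G_i=Y_i/\sqrt{1+s_i}$ for $i\le m$, and let $G_i$ be fresh independent standard Gaussians for $i>m$. Define

$$\hat X_i=t_iG_i.\tag{15}$$

The errors are independent Gaussians with variances $1+t_i^2-2\rho_it_i$, and $N(X|Y)=\prod_i(1-\rho_i^2)^{1/d}$. Thus $N(\mathcal E)=\Pi(t;\rho)N(X|Y)$. For $0<t_i\le1$,

$$D_{KL}=\sum_i\Big(\frac{t_i^2-1}2-\log t_i\Big)\le-\sum_i\log t_i=h(X)-h(\hat X).$$

So $D_*=-\sum_i\log t_i$. Choosing the $t$ that attains $\eta(P)$ proves the second claim.

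**Rigidity.** If $\eta(P)>1$, then $e^{-P}>\prod_i\rho_i$, and the parameters chosen in Appendix B satisfy $t_i>\rho_i$. We have shown that the right side of (8) is at least $\frac d2\log\eta(P)$. An estimator attaining the bound therefore gives equality in (8), and $X$ is Gaussian by Proposition 1. ∎

## D Proof of Theorem 3

**Wasserstein distance.** We use a Wasserstein continuity argument for entropy, in the spirit of [18]. Let $D_W(X,\hat X)\le P$. Generate $\tilde X$ from $\hat X$ through an optimal coupling with $p_X$. Then $\tilde X$ is an estimator with perfect perception, and $\Delta=\tilde X-\hat X$ satisfies $\mathbb E\|\Delta\|^2\le P^2$.

Let $O_u=\mathcal E+u\Delta+\sigma Z$, where $Z$ is an independent standard Gaussian. Given $(Y,\hat X,\tilde X,Z)$, the law of $O_u$ is a reflected translate of the posterior. By convexity of Fisher information, $O_u$ has Fisher information at most $J$, and the same holds for $\mathcal E$. The score of $O_u$ is $-\mathbb E[Z|O_u]/\sigma$. Lemma 2 and the independence of $Z$ and $\Delta$ give

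$$\frac d{du}h(O_u)=\frac1\sigma\mathbb E\big\langle\mathbb E[Z|O_u]-Z,\Delta\big\rangle=\frac1\sigma\mathbb E\big\langle\mathbb E[Z|O_u],\Delta\big\rangle\le P\sqrt J.$$

By de Bruijn's identity, $h(O_0)\le h(\mathcal E)+\sigma^2J/2$. Hence

$$h(\tilde X-X)\le h(O_1)\le h(\mathcal E)+\sigma^2J/2+P\sqrt J.$$

Let $\sigma\to0$ and use $N(\tilde X-X)\ge U(0)$.

**KL divergence.** The estimators (15) give the upper bound. For the lower bound, work in canonical coordinates, where $I_i=C_i$. Let $D_{KL}\le P$, so that $h(\hat X)$ is finite. Put $\tau_i=e^{\delta_i}$ and $\phi(t)=\frac12(t^2-1)-\log t$. The maximum entropy principle gives $\mathbb E\hat X_i^2\ge\tau_i^2$, so

$$P\ge D_{KL}=\sum_i\Big(\tfrac12(\mathbb E\hat X_i^2-1)-\delta_i\Big)\ge\sum_i\phi(\tau_i).$$

Let $t_i$ be the point of $[\rho_i,1]$ nearest to $\tau_i$. Then $\phi(t_i)\le\phi(\tau_i)$, so $t$ is feasible. For each $i$, either $\tau_i\ge t_i$, or $t_i=\rho_i$ and $\lambda_i=0$. In both cases $\lambda_i(\delta_i-\log t_i)\ge0$. Proposition 1 now gives $N(\mathcal E)\ge\Pi(t;\rho)N(X|Y)$.

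**Rényi divergence.** We first show that the bound at $P=0$ survives conditioning on an event.

**Lemma 4.** *Consider an $\varepsilon$-concentrated problem in the form (7). Let $\mathcal G$ be an event determined by $(X,Y,\hat X)$, of probability $\alpha>0$, such that*

$$\mathbb P(\hat X\in\cdot\,,\ \mathcal G)\le\varepsilon^{-2}\,\mathbb P(X\in\cdot).$$

*With $Q=\mathbb P(\cdot\,|\mathcal G)$,*

$$\alpha\big[h_Q(\mathcal E)-h_Q(X|Y,\hat X)\big]\ge\frac d2\big(\alpha\log\eta(0)-6\varepsilon\big).$$

*Proof.* We use repeatedly that $D_{KL}(Q\|\mathbb P)=\log(1/\alpha)$, that $\alpha\log(1/\alpha)\le1$, and that $1\le\sqrt d\le\varepsilon^2d\le\varepsilon d$. Under $Q$, regard $Y'=(Y,\hat X)$ as the observation. The chain $X\to Y'\to\hat X$ is then trivially Markov.

*Information.* Let $R_k$ be the kernel from $X_{\le k}$ to $Y'$ defined as follows. It generates $Y_{\le k}$ by (7), draws $Y_i\sim\mathcal N(0,1+s_i)$ independently for $i>k$, and applies the estimator. The log-likelihood ratio of the true kernel $\mathbb P_{Y'|X}$ to $R_k$ is $\sum_{i>k}C_i+\xi_k$, where

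$$2\xi_k=\sum_{i>k}\Big(\frac{Y_i^2}{1+s_i}-W_i^2\Big)=\sum_{i>k}\rho_i^2(X_i^2-1)+\sum_{i>k}2\rho_i\sqrt{1-\rho_i^2}\,X_iW_i-\sum_{i>k}\rho_i^2(W_i^2-1).$$

The three sums are centered and uncorrelated, with variances at most $\varepsilon^4d^2$, $d$ and $2d$. Hence $\mathbb E|\xi_k|\le\varepsilon^2d$. Mutual information is bounded by the divergence to any reference kernel, so

$$I_Q(X_{>k};Y'|X_{\le k})\le\mathbb E_QD_{KL}(Q_{Y'|X}\|R_k)\le\log\frac1\alpha+\sum_{i>k}C_i+\mathbb E_Q\xi_k.$$

Writing $I_i^Q=I_Q(X_i;Y'|X_{<i})$, we obtain

$$\alpha\sum_{i>k}(I_i^Q-C_i)\le2\varepsilon^2d\qquad(0\le k<d).\tag{16}$$

*Entropy.* Let $\zeta=-\log p_X-h(X)$. Under $Q$, the densities of $X$ and $\hat X$ are at most $p_X/\alpha$ and $p_X/(\alpha\varepsilon^2)$, so both entropies are finite. Gibbs' inequality gives

$$\alpha\big(h_Q(X)-h(X)\big)\le\mathbb E|\zeta(X)|\le\varepsilon^2d.$$

The density bound for $\hat X$ and the Cauchy–Schwarz inequality give

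$$\alpha\big(h(X)-h_Q(\hat X)\big)\le\mathbb E\big[|\zeta(\hat X)|\mathbf 1_{\mathcal G}\big]+\alpha\log\frac1{\alpha\varepsilon^2}\le\varepsilon d+1+\tfrac12\log d\le2\varepsilon d.$$

Therefore

$$\alpha\big(h_Q(\hat X)-h_Q(X)\big)\ge-3\varepsilon d.\tag{17}$$

*Conclusion.* Apply Proposition 1 under $Q$, with $t_i=1$ and correlations $\tilde\rho_i=\max\{\rho_i,\varepsilon\}$. Then $\lambda_i=\frac12$ and $\tilde C_i\ge C_i$. The weights $w_i=(1-\tilde\rho_i)/(2\tilde\rho_i)$ are non-decreasing and at most $1/(2\varepsilon)$. After multiplication by $\alpha$, the three terms on the right of (8) are bounded below as follows.

- The first is at least $\frac d2(\alpha\log\eta(0)-\varepsilon)$, by (2).
- The second is at least $-\frac32\varepsilon d$, by (17).
- The third is at least $-\varepsilon d$, by (16) and summation by parts as in (14).

Adding them proves the lemma. ∎

Now let $D_{1/2}\le P$, and let $q$ be the density of the absolutely continuous part of the law of $\hat X$. Let $\mathcal A$ be the set $\{q\le\varepsilon^{-2}p_X\}$, minus a Lebesgue-null set carrying the singular part. Put $\mathcal G=\{\hat X\in\mathcal A\}$ and $\alpha=\mathbb P(\mathcal G)$. Then

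$$e^{-P/2}\le\int_{\mathcal A}\sqrt{p_Xq}+\int_{\mathcal A^c}\sqrt{p_Xq}\le\sqrt\alpha+\varepsilon,$$

so $\alpha\ge e^{-P}-2\varepsilon$. If $\alpha=0$, the claimed bound follows from $N(\mathcal E)\ge N(X|Y)$.

Otherwise, condition on the indicator of $\mathcal G$. It is a function of $\hat X$, so $h(X|Y)=h(X|Y,\hat X,\mathbf 1_{\mathcal G})$. Conditionally on $\mathcal G^c$, the entropy of $\mathcal E$ is at least that of $X$ given $(Y,\hat X)$. Lemma 4 and $\log\eta(0)\le1$ thus give

$$h(\mathcal E)-h(X|Y)\ge\alpha\big[h_Q(\mathcal E)-h_Q(X|Y,\hat X)\big]\ge\frac d2\big(e^{-P}\log\eta(0)-8\varepsilon\big).$$

For the Gaussian upper bound, toss an independent coin. Use (15) with $t=(1,\dots,1)$ with probability $e^{-P}$, and with $t=\rho$ otherwise. The output law dominates $e^{-P}p_X$, so $D_{1/2}\le P$. Conditioning on the coin lowers entropy by at most $\log2$, so

$$h(\mathcal E)\le h(X|Y)+e^{-P}\frac d2\log\eta(0)+\log2.$$

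**Need for a hypothesis on the prior.** Let $X_1\sim\mathcal N(0,1)$ and $G,G'\sim\mathcal N(0,I_{d-1})$ be independent. For parameters $\kappa,s>0$, set

$$X=(X_1,e^{\kappa X_1}G),\qquad Y=\sqrt sX_1+W,\qquad\hat X_1=\frac Y{\sqrt{1+s}}-\sqrt{2P},\qquad\hat X=(\hat X_1,e^{\kappa\hat X_1}G').$$

Then $D_{1/2}\le D_{KL}=P$ and $h(X|Y)=h(X_1|Y)+\frac{d-1}2\log2\pi e$.

Given $(X_1,\hat X_1)$, the vector $\mathcal E_{>1}$ is $\mathcal N(0,\Theta^2I)$, where $\Theta^2=e^{2\kappa X_1}+e^{2\kappa\hat X_1}$. For $\beta>0$, the integer $L=\lceil\beta^{-1}\log\Theta\rceil$ is integrable, so it has a finite entropy $H(L)$ that does not depend on $d$. Conditioning on $L$ and using the maximum entropy principle,

$$h(\mathcal E)\le h(\mathcal E_1)+H(L)+(d-1)\Big(\tfrac12\log2\pi e+\mathbb E\log\Theta+\beta\Big).$$

Letting $d\to\infty$ and then $\beta\to0$ yields

$$\limsup_{d\to\infty}\log\frac{N(\mathcal E)}{N(X|Y)}\le2\,\mathbb E\log\Theta=\mathbb E\log\big(1+e^{2\kappa(\hat X_1-X_1)}\big).$$

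As $s\to\infty$, we have $\hat X_1-X_1\to-\sqrt{2P}$ in $L^2$. The right side then tends to $\log(1+e^{-2\kappa\sqrt{2P}})$, which is less than $\log(1+\gamma)$ for large $\kappa$. The bound on $U(0)$ is Corollary 1. ∎

## E Proof of Theorem 4

Both sides of each volume bound scale identically under a linear change of coordinates, so we may assume (7). Apply Lemma 4 to $\mathcal G=\{\mathcal E\in\mathcal B\}$. Its hypothesis holds because $p_{\hat X}=p_X$. Under $Q$ the error lies in $\mathcal B$, hence

$$\log\mathrm{Vol}(\mathcal B)\ge h_Q(\mathcal E)\ge h_Q(X|Y,\hat X)+\frac d2\log\eta(0)-\frac{3\varepsilon d}\alpha.$$

Under $\mathbb P$, the conditional density of $X$ given $(Y,\hat X)$ is $p_{X|Y}$. The chain rule for KL divergence and the concentration hypothesis give

$$h_Q(X|Y,\hat X)\ge\mathbb E_Q\big[-\log p_{X|Y}(X|Y)\big]-\log\frac1\alpha\ge h(X|Y)-\frac{\varepsilon^2d+1}\alpha\ge h(X|Y)-\frac{2\varepsilon d}\alpha.$$

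Combining the two displays and multiplying by $2/d$ proves the first claim.

For the second, let $\mathcal C(y)=\{x:\ p_{X|Y}(x|y)\ge e^{-h(X|Y)-\varepsilon d}\}$. Its volume is at most $e^{h(X|Y)+\varepsilon d}$. By Chebyshev's inequality, $\mathbb P(X\notin\mathcal C(Y))\le\varepsilon^4d^2/(\varepsilon d)^2=\varepsilon^2$. ∎
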